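# Adaptive Regulation with Sparse Identification: A Damping-Constrained Lasso in the Fast-Adaptation, Small-Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines which model the sparsity-promoting integral concurrent learning (SP-ICL) law learns during set-point regulation, with a fixed history stack and no projection. The law is built to descend a Lasso cost, but it need not return the minimizer. We consider the limit of fast adaptation, a weak concurrent learning term, and process noise that vanishes no faster than an explicit rate. In this limit the estimate converges, in long-run mean square, to the minimizers of the Lasso cost under $n$ linear equalities and $n$ linear inequalities, where $n$ is the state dimension. The inequalities require nonnegative damping of the $n$ fast modes created by adaptation. The normalized mean-square errors in these modes converge to Lagrange multipliers, and noise with variance comparable to the learning gain adds a logarithmic barrier. The result covers smooth nonlinear libraries with polynomially bounded derivatives, every positive definite feedback gain, and stacks of any rank, provided the modes have distinct nonzero frequencies.

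## I. Introduction

A model identified by an adaptive controller is often put to further use. Its terms are read as physical effects, or its coefficients are frozen in a fixed controller. Both uses require knowing which model the adaptation selects, particularly when the update law is deliberately biased toward simple models.

Offline, the answer is part of the method. Sparse identification [1] fits a large library to data using a regression such as the Lasso [2]. Online, concurrent learning [3], [4] adds a regression on recorded data to a Lyapunov-based update law. Satharasi et al. [5] combined the two in SP-ICL, which follows a subgradient of the Lasso cost together with the usual tracking-error term. They proved ultimate boundedness under a full-rank history stack and a sufficiently large feedback gain. Ogri et al. [6] obtained ultimate bounds for a version with directional forgetting. These bounds do not locate the estimate, or say whether the cost is minimized.

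Selection principles are known in other settings. Boffi and Slotine [7] showed that natural-gradient adaptation, if it converges to an interpolating model, selects the interpolant closest to its initialization in a Bregman divergence. Patil [8] decomposed concurrent learning into a reversible exchange and a gradient flow. Saoud [9] proved convergence and finite-time identification results for a primal–dual flow that has the form of SP-ICL with a constant regressor and an empty stack. With a constant regressor, however, the estimate cannot change the damping of the plant.

When it can, leakage may drive the estimate to a stability boundary and cause bursting. This effect has been studied mainly in low-order examples [10]–[13]. Related feedback laws tune a system to a bifurcation [14], and gains act as Lagrange multipliers for amplitude constraints in oscillator networks [15]. Stability requirements have also been imposed explicitly in offline sparse identification [16]. To our knowledge, the model selected by a regularized adaptive law has not been characterized for general nonlinear plants.

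This paper gives such a characterization for set-point regulation with a fixed stack and no projection. Under fast adaptation with distinct modal frequencies, weak concurrent learning, and suitably small noise, the closed loop solves

$$
\text{minimize the Lasso cost subject to}\quad
\begin{cases}\text{an exact fit at the set point,}\\ \text{nonnegative damping of each fast mode.}\end{cases}
$$

The constraints appear nowhere in the update law. They are linear in the parameters, even when the plant is nonlinear and has a nonsymmetric Jacobian. The regulation error solves the dual problem, which determines its leading-order covariance. The constraints do not imply stability of the frozen loop, so the selected model can destabilize the plant once adaptation stops.

The main difficulty is that the minimizers can lie where the damping vanishes, so the fast modes have no uniform mixing rate. We work directly with occupation measures and test functions, as in [17]. The role of modal damping is familiar from indefinitely damped oscillators [18]. Models with negative damping are excluded by a logarithmic escape estimate in the spirit of [19]. Its proof adapts the two-trajectory argument of [20], and is uniform in the adaptation gain despite the discontinuous signum term.

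## II. Problem Formulation

Consider the system

$$
\mathrm dx=\big(Y(x)\theta+g(x)u\big)\mathrm dt+\varepsilon\,\mathrm dw,
$$

where $x\in\mathbb R^n$, $\theta\in\mathbb R^p$ is unknown, $Y:\mathbb R^n\to\mathbb R^{n\times p}$ is a known library, and $w$ is a standard Brownian motion in $\mathbb R^n$. As in [5], the known matrix $g$ has a right inverse $g^+$.

**Assumption 1.** The library $Y$ is twice continuously differentiable, with polynomially bounded second derivatives.

The history stack is recorded beforehand and enters through a matrix $\mathcal Y\succeq0$ and a vector $\mathcal U\in\operatorname{range}\mathcal Y$. It may be rank deficient, empty, or inconsistent with $\theta$. For $\lambda>0$, the Lasso cost is

$$
J(\vartheta):=\tfrac12\vartheta^\top\mathcal Y\vartheta-\vartheta^\top\mathcal U+\lambda\|\vartheta\|_1 .
$$

Let $x_d$ be a constant set point, $e:=x-x_d$, and $K=K^\top\succ0$. The controller $u=-g^+(x)(Y(x)\hat\theta+Ke)$ and the update law of [5], without projection, give

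$$
\begin{aligned}
\mathrm de&=\big(-Ke+Y(x)(\theta-\hat\theta)\big)\mathrm dt+\varepsilon\,\mathrm dw,\\
\dot{\hat\theta}&\in\Gamma\big(Y(x)^\top e-\gamma\,\partial J(\hat\theta)\big).
\end{aligned}\tag{1}
$$

Fix a diagonal $\Gamma_0\succ0$ and parametrize the gains and the noise by positive numbers $\delta,\mu,\sigma$ as

$$
\Gamma=\delta^{-2}\Gamma_0,\qquad \gamma=\delta^2\mu,\qquad \varepsilon=\delta\sigma .
$$

The limit under study is

$$
\delta\to0,\qquad \mu\to0,\qquad \sigma\ge\mu,\qquad \frac{\varepsilon^2}{\gamma}=\frac{\sigma^2}{\mu}\to\tau\in[0,\infty).\tag{2}
$$

No relation between $\delta$ and $\mu$ is imposed. The cost $J$ and the gain $K$ remain fixed.

**Assumption 2.** The matrix $Y(x_d)\Gamma_0Y(x_d)^\top$ has distinct positive eigenvalues $\omega_1^2,\dots,\omega_n^2$, where $\omega_i>0$. Its orthonormal eigenvectors are denoted by $a_1,\dots,a_n$.

**Remark 1.** If $Y(x_d)$ has full row rank, for instance because each state equation has a constant library term, then Assumption 2 holds for almost every $\Gamma_0$. Indeed, the discriminant of the characteristic polynomial is a polynomial in the gains. It is nonzero when $n$ independent columns receive gains $t,t^2,\dots,t^n$ with $t$ large and the others receive zero. For the block-diagonal library in [5], the $a_i$ are the coordinate vectors.

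A *steady state* of (1), from a given deterministic initial condition, is a weak limit point as $T\to\infty$ of

$$
\frac1T\int_0^T\operatorname{Law}\big(e(t),\hat\theta(t),s(t)\big)\,\mathrm dt,
$$

where $s(t)$ is the subgradient selected by the update law. We write $\langle\cdot\rangle$ for expectation under a steady state. The objective is to determine the limit of all steady states under (2).

## III. Parameter Estimator Dynamics

### A. Constrained Cost and Multipliers

If the estimate is frozen at $\vartheta$, the Jacobian of the error dynamics at $e=0$ is

$$
F(\vartheta):=-K+\frac{\partial}{\partial x}\big[Y(x)(\theta-\vartheta)\big]_{x=x_d}.
$$

Define the *modal dampings* $d_i(\vartheta):=-a_i^\top F(\vartheta)a_i$, which are affine in $\vartheta$, and the sets

$$
\mathcal A:=\{\vartheta:Y(x_d)\vartheta=Y(x_d)\theta\},\qquad
\mathcal C:=\{\vartheta\in\mathcal A:d_i(\vartheta)\ge0,\ i=1,\dots,n\}.
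$$

Let

$$
\Theta_\tau:=\operatorname*{arg\,min}_{\mathcal C}J_\tau,\qquad
J_\tau:=J-\frac\tau2\sum_{i=1}^n\log d_i,\tag{3}
$$

with $J_0:=J$. The function $J_\tau$ is convex, lower semicontinuous, and coercive on $\mathcal C$. It is finite at $\theta$, since $d_i(\theta)=a_i^\top Ka_i>0$. Hence $\Theta_\tau$ is nonempty, compact, and convex.

For $\tau=0$, the set of Lagrange multipliers of the inequalities is

$$
\Lambda_0:=\Big\{m\in\mathbb R^n_{\ge0}:\ \inf_{\mathcal A}\Big(J-\sum_i m_id_i\Big)=\min_{\mathcal C}J\Big\}.
$$

For $\tau>0$, strict convexity of $-\log$ shows that each $d_i$ takes a single value $d_i^*>0$ on $\Theta_\tau$. In that case $\Lambda_\tau$ consists of the single vector with entries $\tau/(2d_i^*)$.

### B. Scaled Dynamics and Fast Modes

Set $y:=e/\delta$, $v:=\Gamma_0^{-1/2}(\hat\theta-\theta)$, and $\zeta:=(y,v)$. Define

$$
B:=Y(x_d)\Gamma_0^{1/2}=\sum_i\omega_ia_ib_i^\top,\qquad
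Z(y):=\frac{Y(x_d+\delta y)-Y(x_d)}{\delta}\,\Gamma_0^{1/2},
$$

where the $b_i$ are orthonormal. In the lemmas and the proof of Theorem 1, the functions and sets of Section III-A are expressed in the coordinate $v$. In particular, $\mathcal A=\ker B$. System (1) becomes

$$
\begin{aligned}
\mathrm dy&=\big(-\delta^{-1}Bv-Ky-Z(y)v\big)\mathrm dt+\sigma\,\mathrm dw,\\
\dot v&=\delta^{-1}B^\top y+Z(y)^\top y-\mu s,\qquad s\in\partial J(v).
\end{aligned}\tag{4}
$$

Throughout, Assumptions 1 and 2 hold, $\delta$ and $\mu$ are sufficiently small, and $\sigma^2\le(\tau+1)\mu$. The symbols $c,C$ denote positive constants, and $W$ denotes a weight of the form $C(1+\|\zeta\|)^q$. They may change between occurrences, but do not depend on $\delta,\mu,\sigma$ or the initial condition. Taylor's theorem and the form of $J$ give

$$
\|Z(y)\|\le\|y\|W,\qquad \|Ky+Z(y)v+F(v)y\|\le\delta\|y\|^2W,\qquad \|s\|\le W.\tag{5}
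$$

Let $\mathcal L\psi$ denote the Itô drift of $\psi(\zeta)$, which is a continuous function of $(\zeta,s)$. For $\bar v\in\ker B$, define $V_{\bar v}:=\frac12\|y\|^2+\frac12\|v-\bar v\|^2$. The terms of order $\delta^{-1}$ cancel in its drift, leaving

$$
\mathcal LV_{\bar v}=-y^\top\big(Ky+Z(y)\bar v\big)-\mu s^\top(v-\bar v)+\tfrac n2\sigma^2 .\tag{6}
$$

**Lemma 1.** System (4) has a unique global solution from each initial condition, and steady states exist. For every weight $W$,

$$
\langle W\rangle\le C,\qquad \langle\|y\|^2W\rangle\le C\mu .\tag{7}
$$

Moreover, $\langle\mathcal L\psi\rangle=0$ for every $C^2$ function $\psi$ with polynomially bounded derivatives.

*Proof.* For each continuous path $w$, the pair $(y-\sigma w,v)$ obeys an upper semicontinuous differential inclusion with compact convex values, so a local solution exists [21, Ch. 2]. Local Lipschitz continuity of the single-valued terms and monotonicity of $\partial J$ give uniqueness and continuous dependence on $w$. The solution is therefore adapted and Markov.

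Let $V:=V_0$ and $k:=\lambda_{\min}(K)$. Convexity gives $s^\top v\ge J(v)-J(0)\ge c\|v\|-C$. For $\sigma^2\le k$, (6) yields

$$
\begin{aligned}
\mathcal L\mathrm e^{V}&=\mathrm e^V\big(\mathcal LV+\tfrac12\sigma^2\|y\|^2\big)
\le \mathrm e^V\big(-\tfrac k2\|y\|^2+\mu(C-c\|v\|)\big)\\
&\le-\big(\tfrac k4\|y\|^2+\mu\big)\mathrm e^V+C'\mu .
\end{aligned}
$$

The last step holds because $-\frac k4\|y\|^2+\mu(C+1-c\|v\|)$ is at most $\mu(C+1)$ and is negative outside a fixed compact set. Itô's formula with localization now excludes explosion, and gives $\sup_t\mathbb E\,\mathrm e^{V}<\infty$ and

$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big[(\|y\|^2+\mu)\mathrm e^V\big]\mathrm dt\le C\mu .\tag{8}
$$

Thus the time-averaged laws are tight, polynomially bounded functions are uniformly integrable under them, and (7) holds. Their limits are supported on the closed set $\{s\in\partial J(v)\}$. Dividing Itô's formula for $\mathbb E\psi$ by $T$ proves the last claim. ∎

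Let $y_i:=a_i^\top y$ and $z_i:=y_i+\mathrm j\,b_i^\top v$, where $\mathrm j^2=-1$. These are the fast modes. By (4),

$$
\begin{aligned}
\mathrm dz_i&=(\mathrm j\omega_i\delta^{-1}z_i+R_i)\,\mathrm dt+\sigma a_i^\top\mathrm dw,\\
R_i&:=-a_i^\top\big(Ky+Z(y)v\big)+\mathrm j\,b_i^\top\big(Z(y)^\top y-\mu s\big).
\end{aligned}\tag{9}
$$

**Lemma 2.** Every steady state satisfies $\langle\|z\|^2\rangle\le C\mu$ and $|\langle y_iy_l\rangle|\le C\delta\mu$ for $i\ne l$.

*Proof.* By (5), $|R_i|\le(\|y\|+\mu)W$, so $\langle|R_i|^2\rangle\le C\mu$. Applying Lemma 1 to $z_iz_l$ and $z_i\bar z_l$ gives

$$
(\omega_i+\omega_l)|\langle z_iz_l\rangle|+|\omega_i-\omega_l|\,|\langle z_i\bar z_l\rangle|
\le C\delta\big(\mu+\langle\|z\|^2\rangle\big).
$$

Since $|z_i|^2=2y_i^2-\operatorname{Re}z_i^2$, it follows that $\langle\|z\|^2\rangle\le C\mu+C\delta\langle\|z\|^2\rangle$. This proves the first bound for small $\delta$. The second follows from $2y_iy_l=\operatorname{Re}(z_iz_l+z_i\bar z_l)$ and $\omega_i\ne\omega_l$. ∎

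### C. Escape from Negatively Damped Models

**Lemma 3.** Suppose $\sigma\ge\mu$, and let $v_0\in\mathcal A\setminus\mathcal C$. There is an open neighborhood $U$ of $\zeta_0:=(0,v_0)$, independent of $\delta,\mu,\sigma$, such that $\langle\mathbf 1_U\rangle\le C\mu\log(1/\mu)$ for all small $\delta,\mu$. The constants may depend on $v_0$.

*Proof.* *Part 1 – Normal form.* Write the drift in (4) as $\delta^{-1}S\zeta+f(\zeta)-\mu(0,s)$, where

$$
S(y,v):=(-Bv,B^\top y),\qquad f(y,v):=\big(-Ky-Z(y)v,\ Z(y)^\top y\big).
$$

The Jacobian of $f$ at $\zeta_0$ is $A:=\operatorname{diag}(F(v_0),0)$. On the ball of radius $\rho\le1$ about $\zeta_0$, the Jacobian differs from $A$ by at most $C\rho$, uniformly in $\delta$.

The skew-symmetric matrix $S$ has kernel $\{0\}\times\ker B$. Its other eigenvalues $\pm\mathrm j\omega_i$ are simple, with eigenvectors $(a_i,\mp\mathrm jb_i)/\sqrt2$. The block-diagonal part of $A$ with respect to these eigenspaces is therefore

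$$
D:=-\tfrac12\sum_i d_i(v_0)E_i,
$$

where $E_i$ is the orthogonal projection onto the span of $(a_i,0)$ and $(0,b_i)$. Solving block by block and taking real parts gives a real matrix $M$ with $SM-MS=A-D$. Consequently,

$$
(I+\delta M)(\delta^{-1}S+A)=(\delta^{-1}S+D)(I+\delta M)+\delta(MA-DM).\tag{10}
$$

Relabel so that $\alpha:=-d_1(v_0)/2>0$ is the largest eigenvalue of $D$, and let $E$ project orthogonally onto its eigenspace. Choose $\alpha'\in[0,\alpha)$ no smaller than the remaining eigenvalues, and set $\beta:=(\alpha+\alpha')/2$.

*Part 2 – Separation of two trajectories.* For a constant $H$ chosen below, let $h(0)=0$ and

$$
\dot h(t)=Ha_1\cos(\omega_1t/\delta)\,\mathbf 1_{[0,1]}(t).
$$

Let $\zeta$ and $\zeta'$ start at the same point of the ball and be driven by $w$ and $w+h$, respectively. Suppose both remain in the ball up to time $L:=1+\beta^{-1}\log(5/\mu)$.

Set $\eta:=\mathrm e^{-St/\delta}(I+\delta M)(\zeta'-\zeta)$. Since $D$ commutes with $S$, (10) gives, for $\delta H\le1$ and $\delta\|M\|\le\frac12$,

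$$
\dot\eta=D\eta+\sigma \mathrm e^{-St/\delta}(\dot h,0)+\Delta,\qquad
\|\Delta\|\le\kappa\|\eta\|+C_1\sigma .\tag{11}
$$

Here $\kappa=C(\rho+\delta)$, and $C,C_1$ do not depend on $\rho$ or $H$. The discontinuous term has been bounded using $\mu\|s'-s\|\le C\sigma$. Fix

$$
H:=6\big(1+2\mathrm e^\alpha C_1+2C_1/\beta\big),
$$

and take $\rho$ and $\delta$ so small that $4\mathrm e^{2\alpha+1}\kappa\le\frac16$ and $4\kappa\le\alpha-\alpha'$.

On $[0,1]$, Grönwall's inequality gives $\|\eta\|\le2\mathrm e^{\alpha+1}\sigma H$. The term containing $\dot h$ in (11) lies in the range of $E_1$. Hence $N_1:=(a_1,0)^\top\eta-\|(I-E)\eta\|$ satisfies, almost everywhere,

$$
\dot N_1\ge\alpha N_1+\sigma H\cos^2(\omega_1t/\delta)-2\|\Delta\|.
$$

For small $\delta$, the integral of the squared cosine over $[0,1]$ is at least $1/3$. Thus

$$
N_1(1)\ge\sigma\big(H/3-4\mathrm e^{2\alpha+1}\kappa H-2\mathrm e^\alpha C_1\big)\ge\sigma(1+2C_1/\beta).
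$$

Now let $N:=\|E\eta\|-\|(I-E)\eta\|\ge N_1$. Almost everywhere on $[1,L]$,

$$
\dot N\ge(\alpha-2\kappa)\|E\eta\|-(\alpha'+2\kappa)\|(I-E)\eta\|-2C_1\sigma\ge\beta N-2C_1\sigma .
$$

Therefore $N(L)\ge\sigma \mathrm e^{\beta(L-1)}\ge5$, which contradicts $N\le\|\eta\|\le3\rho$. For every path $w$, at least one of the two solutions must leave the ball by time $L$.

*Part 3 – Probability of escape.* Let $\mathcal E$ be the set of driving paths that produce an exit by time $L$. By the Cameron–Martin formula [22, Sec. 3.5], the law of $w+h$ has a density with respect to that of $w$ whose second moment is $\exp\int\|\dot h\|^2\,\mathrm dt\le \mathrm e^{H^2}$. Part 2 and the Cauchy–Schwarz inequality give

$$
1\le\mathbb P(w\in\mathcal E)+\mathbb P(w+h\in\mathcal E)\le2\mathrm e^{H^2/2}\,\mathbb P(w\in\mathcal E)^{1/2}.
$$

The exit probability is thus at least $p_0:=\mathrm e^{-H^2}/4$, from every initial point in the ball.

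*Part 4 – Energy required for escape.* In the ball, (6) gives $\mathcal LV_{v_0}\le C(\|y\|^2+\mu)$. On its boundary, $V_{v_0}=\rho^2/2$. Let $U:=\{V_{v_0}<p_0\rho^2/4\}$. On the event $\zeta(t)\in U$, apply Itô's formula from $t$ until the earlier of $t+L$ and the exit time. By Part 3 and the Markov property,

$$
\frac{p_0\rho^2}{4}\,\mathbb P(\zeta(t)\in U)\le C\int_t^{t+L}\mathbb E\big[\|y(t')\|^2+\mu\big]\mathrm dt'.
$$

Average in $t$ and use (8). Since $U$ is open, $\langle\mathbf 1_U\rangle\le CL\mu$. ∎

## IV. Convergence Analysis

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Consider (1) along any sequence of parameters satisfying (2), with arbitrary initial conditions and arbitrary choices of steady states. Then the following hold.

1. The estimate concentrates on the solutions of (3):
$$
\big\langle\operatorname{dist}(\hat\theta,\Theta_\tau)^2\big\rangle\to0 .
$$
2. The normalized second moment of the regulation error recovers the multipliers:
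$$
\inf_{m\in\Lambda_\tau}\Big\|\frac{\langle ee^\top\rangle}{\gamma}-\sum_{i=1}^nm_ia_ia_i^\top\Big\|\to0 .
$$

*Proof.* *Part 1 – A duality inequality.* It suffices to show that every subsequence has a further subsequence along which both claims hold. By Lemmas 1 and 2, we may assume that the law of $\zeta$ converges to that of $(0,v)$, where $v$ has a law $\nu$ supported on $\mathcal A$. By (7), expectations of polynomially bounded continuous functions converge as well. We may also assume that

$$
\gamma^{-1}\langle ee^\top\rangle=\mu^{-1}\langle yy^\top\rangle\to\sum_im_ia_ia_i^\top,\qquad m_i\ge0 .
$$

It remains to prove that $\nu(\Theta_\tau)=1$ and $m\in\Lambda_\tau$.

Fix $\bar v\in\mathcal A$. Average (6), and use convexity, the Taylor estimate in (5) at $\bar v$, and (7) to obtain

$$
\mu\langle J(v)-J(\bar v)\rangle\le\mu\langle s^\top(v-\bar v)\rangle
=\langle y^\top F(\bar v)y\rangle+\tfrac n2\sigma^2+O(\delta\mu).
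$$

Dividing by $\mu$ and passing to the limit gives

$$
\int J\,\mathrm d\nu\le J(\bar v)-\sum_im_id_i(\bar v)+\frac{n\tau}2\qquad\text{for all }\bar v\in\mathcal A.\tag{12}
$$

*Part 2 – The case $\tau=0$.* By Lemma 3, each point of $\mathcal A\setminus\mathcal C$ has a neighborhood of $\nu$-measure zero. Hence $\nu(\mathcal C)=1$. Using (12) and then $m\ge0$,

$$
\min_{\mathcal C}J\le\int J\,\mathrm d\nu\le\inf_{\mathcal A}\Big(J-\sum_im_id_i\Big)\le\min_{\mathcal C}J .
$$

Equality holds throughout, so $\nu(\Theta_0)=1$ and $m\in\Lambda_0$.

*Part 3 – Energy balance of one mode.* Let $\tau>0$ and fix $i$. We claim that

$$
\tau\int\varphi\,\mathrm d\nu\le m_i\tag{13}
$$

for every smooth, compactly supported $\varphi\ge0$ satisfying $2d_i\varphi\le1$.

Let $\Pi$ be the orthogonal projection onto $\ker B$. Then $\|v-\Pi v\|\le\|z\|$ and $\|\Pi\dot v\|\le(\|y\|^2+\mu)W$. For $r\in(0,1)$, define $\chi(t):=r^2(1-\mathrm e^{-t/r^2})$. For $t\ge0$, it satisfies

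$$
0\le\chi\le r^2,\qquad 0<\chi'\le1,\qquad \sqrt t\,\chi'(t)\le r .
$$

Consider $\psi:=\varphi(\Pi v)\chi(|z_i|^2)$. Suppressing these arguments, (9) gives

$$
\mathcal L\psi=2\varphi\chi'\operatorname{Re}(\bar z_iR_i)+\sigma^2\varphi\,(\chi'+2y_i^2\chi'')+\chi\,\nabla\varphi^\top\Pi\dot v .\tag{14}
$$

The average of the last term is at most $Cr^2\mu$ in absolute value. Since $F$ is affine, (5) gives

$$
|R_i-a_i^\top F(\Pi v)y|\le C\|z\|^2+(\|y\|^2+\mu)W .
$$

Because $|z_i|\chi'\le r$, Lemmas 1 and 2 show that the first term in (14) equals

$$
-2d_i(\Pi v)\varphi\chi'y_i^2+\sum_{l\ne i}G_ly_iy_l,\qquad G_l:=2\varphi\chi'\,a_i^\top F(\Pi v)a_l,
$$

up to an error with mean absolute value at most $Cr\mu$.

Each $G_l$ is bounded together with its first two derivatives, and is invariant under the rotation $\mathrm e^{St}$. Hence

$$
\big|\mathcal L(G_lz_iz_l)-\mathrm j\delta^{-1}(\omega_i+\omega_l)G_lz_iz_l\big|
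\le C_r\big(\|z\|(\|y\|+\mu)+\sigma^2\big)W,
$$

where $C_r$ depends on $r$. The same bound holds for $G_lz_i\bar z_l$, with $\omega_i-\omega_l$ in place of $\omega_i+\omega_l$. By the Cauchy–Schwarz inequality, the right side has average at most $C_r\mu$. As in Lemma 2, it follows that $|\langle G_ly_iy_l\rangle|\le C_r\delta\mu$.

Averaging (14) and using $2d_i\varphi\chi'\le1$ now yields

$$
\frac{\sigma^2}{\mu}\big\langle\varphi\,(\chi'+2y_i^2\chi'')\big\rangle\le\frac{\langle y_i^2\rangle}{\mu}+Cr+C_r\delta .
$$

The integrand on the left is bounded and continuous, and equals $\varphi$ when $z=0$. Passing to the limit along the subsequence and then letting $r\to0$ proves (13).

*Part 4 – The case $\tau>0$.* Let $\varphi$ increase to the function equal to $1/(2d_i)$ on $\{d_i>0\}$ and to $+\infty$ elsewhere. By (13) and monotone convergence, $d_i>0$ holds $\nu$-almost surely and $m_i\ge\frac\tau2\int d_i^{-1}\mathrm d\nu$. In particular, $\log d_i$ is integrable. Since $t-1\ge\log t$,

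$$
m_id_i^*-\frac\tau2\ge\frac\tau2\int\Big(\frac{d_i^*}{d_i}-1\Big)\mathrm d\nu\ge\frac\tau2\int\log\frac{d_i^*}{d_i}\,\mathrm d\nu .\tag{15}
$$

Substituting (15) in (12), with $\bar v\in\Theta_\tau$, gives $\int J_\tau\,\mathrm d\nu\le\min_{\mathcal C}J_\tau$. As $\nu(\mathcal C)=1$, this forces $\nu(\Theta_\tau)=1$ and equality in (15). Therefore $m_i=\tau/(2d_i^*)$. ∎

**Corollary 1.** Under the hypotheses of Theorem 1, the following hold.

1. Every extreme point of $\Theta_\tau$ has at most $\operatorname{rank}\mathcal Y+2n$ nonzero entries. In particular, this bounds the support of the limiting model when (3) has a unique solution.
2. Let $\tau=0$. If some minimizer of $J$ over $\mathcal A$ has all dampings positive, then $\langle\|e\|^2\rangle=o(\gamma)$. If no minimizer of $J$ over $\mathcal A$ lies in $\mathcal C$, then eventually $c\gamma\le\langle\|e\|^2\rangle\le C\gamma$.

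*Proof.* Suppose $\vartheta\in\Theta_\tau$ has a larger support. Some nonzero direction within that support preserves $\mathcal Y\vartheta$, $Y(x_d)\vartheta$, and every $d_i$. Along it, $J_\tau$ is affine near $\vartheta$, and hence constant by minimality. Thus $\vartheta$ is not extreme.

In the first case of the second claim, complementary slackness gives $\Lambda_0=\{0\}$. In the other case, the closed set $\Lambda_0$ excludes zero. Theorem 1 and (7) give the stated orders. ∎

## V. Analytical Examples

Both examples use $\tau=0$.

**Example 1 (full-rank stack).** Take $n=2$, $x_d=0$, and the library of [5], which has all ten monomials of degree at most three in each equation. Let $K=I_2$, $\mathcal Y=I_{20}$, $\mathcal U=\theta$, $\lambda=2$, and $\Gamma_0=\operatorname{diag}(g_1I_{10},g_2I_{10})$ with $g_1\ne g_2$. Let the true drift be

$$
Y(x)\theta=\begin{bmatrix}4&3\\3&4\end{bmatrix}x .
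$$

Write $\vartheta_{ii}$ for the coefficient of $x_i$ in equation $i$. Then $d_i=\vartheta_{ii}-3$, and (3) separates by coordinates. The Lasso model $\vartheta_L$ and the unique solution $\vartheta^*$ of (3) are given by

$$
Y(x)\vartheta_L=\begin{bmatrix}2&1\\1&2\end{bmatrix}x,\qquad
Y(x)\vartheta^*=\begin{bmatrix}3&1\\1&3\end{bmatrix}x .
$$

The multipliers are $m_i=(3-4)+\lambda=1$. By Theorem 1, the estimate converges to $\vartheta^*$ and $\langle ee^\top\rangle=\gamma(I_2+o(1))$. However,

$$
F(\vartheta^*)=\begin{bmatrix}0&2\\2&0\end{bmatrix}
$$

has the eigenvalue $2$. The adaptive loop regulates with vanishing error, while the controller frozen at its limiting model is exponentially unstable.

**Example 2 (empty stack).** Take $n=1$, $Y(x)=[1,x,x^2,x^3]$, $x_d=2$, $K=1$, $\mathcal Y=0$, and the true drift $9(x-2)$. For $\hat f(x):=\sum_{l=0}^3\vartheta_lx^l$, the constraints are $\hat f(2)=0$ and $\hat f'(2)\ge8$. Every feasible model satisfies

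$$
5\le\tfrac58\hat f'(2)-\tfrac{13}{16}\hat f(2)
=-\tfrac{13}{16}\vartheta_0-\vartheta_1-\tfrac34\vartheta_2+\vartheta_3\le\|\vartheta\|_1 .
$$

Equality throughout holds exactly for $\hat f=x^3-4x$. Its two active coordinates determine the multiplier $m=5\lambda/8$. Thus, for every fixed $\lambda>0$, the Lasso returns zero, the loop returns $x^3-4x$, and $\langle e^2\rangle\sim5\lambda\gamma/8$. The learned model has a spurious cubic term and a linear term of the wrong sign.

## VI. Discussion

Example 1 shows that the noise cannot be omitted from Theorem 1. When $\varepsilon=0$, the point $(e,\hat\theta)=(0,\vartheta_L)$ is an equilibrium for all gains, although $\vartheta_L\notin\mathcal C$. We do not claim that the lower bound $\sigma\ge\mu$ is optimal.

The same example shows that the selected model changes discontinuously when Assumption 2 fails. If $g_1=g_2$, choose $a_{1,2}=(1,\pm1)/\sqrt2$. These vectors diagonalize $F(\vartheta^*)$, so the block-diagonal part of $A$ in Lemma 3 is still $D$, now with a positive eigenvalue. Lemmas 1 and 3 use distinct frequencies nowhere else. The estimate therefore spends a vanishing fraction of time near $\vartheta^*$, although $\vartheta^*$ is the limit for every fixed $g_1\ne g_2$.

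The proof of Theorem 1 uses only that $J$ is convex, grows at least linearly, and has subgradients of at most linear growth. It thus also covers the classical $\sigma$-modification and the saturation and hyperbolic tangent approximations suggested in [5] to reduce chattering. In Example 1, replacing the signum by a saturation of width at most one changes neither $\vartheta^*$ nor $m$. Smoothing does not remove this regulation error, which supplies the constraint force that holds the estimate away from the Lasso solution.

Theorem 1 is asymptotic and gives no rate. It concerns mean-square time averages, so it does not imply that inactive coordinates are exactly zero along trajectories. It also does not cover the simulations in [5], which use a moving reference and equal adaptation gains.

## VII. Conclusion

This paper identifies the optimization problem solved by unprojected SP-ICL at a set point, for a fixed stack, distinct nonzero modal frequencies, and the limit (2). The estimate solves a Lasso with linear fit and damping constraints, the error energies supply the multipliers, and the ratio $\varepsilon^2/\gamma$ sets the weight of a logarithmic barrier. No excitation condition or lower bound on the positive definite feedback gain is needed. Corresponding characterizations for moving references, repeated frequencies, and fixed adaptation gains remain open.
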